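# THE LEAST VORTICITY ATTAINABLE BY BOUNDARY HEATING IN A CAVITY WITH AN UNEVENLY HEATED FLOOR

Claude

*Autonomous unpublished manuscript*

**Abstract** — *Abergel and Casas posed the problem of minimizing the vorticity of a stationary Boussinesq flow through the heat flux on part of the boundary. We determine how much this control can achieve in a vertical cylinder with Lipschitz cross section, walls at rest, no body force other than buoyancy, and a prescribed nonconstant temperature on the floor. If the control acts on the rest of the boundary and has $L^2$ norm at most $R$, the least enstrophy is asymptotic to $C_*R^{-5/6}$ as $R\to\infty$, with an explicit constant, and the optimal controls approach uniform heating of the lid. The viscosity, the diffusivity and the size of the data are arbitrary. The same lower bound holds in time average for time-dependent controls of norm at most $R$, and for all weak solutions satisfying the energy inequalities. Without constraints, the optimal value vanishes like $N^{5/17}$ with the Tikhonov weight $N$, and there is no optimal control for $N=0$. If the temperature is also prescribed on an arbitrarily small disc of the lid, the stationary enstrophy has a positive lower bound independent of the control.*

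**Résumé** — *On considère un fluide de Boussinesq, soumis à la seule poussée d'Archimède, dans un cylindre vertical à parois fixes dont le fond a une température imposée non constante. L'enstrophie minimale permise par un flux de chaleur de norme au plus $R$ sur le reste du bord équivaut à $C_*R^{-5/6}$ quand $R\to\infty$. Le chauffage uniforme du couvercle est asymptotiquement optimal.*

**Keywords** — Optimal control, Boussinesq equations, multistate systems, lower bounds, boundary layers

## 1. INTRODUCTION

This paper concerns the problem (P2) of Abergel and Casas [1]. The state solves the stationary Boussinesq system, and the control is the heat flux on part of the boundary, taken in a nonempty closed convex set $K$. The cost is the enstrophy plus a Tikhonov term of weight $N\ge0$. We ask how small the enstrophy can be made, and with how large a control.

In [1] it is shown that every control has at least one state, and that (P2) has a solution if $N>0$ or $K$ is bounded. Optimality systems and numerical methods for related problems have since been given by Ito and Ravindran [9], Lee and Imanuvilov [10] and, in the evolutionary case, Gong *et al.* [8]. To our knowledge, neither the size of the optimal value nor the form of the optimal control has been determined in a case where the fluid cannot be brought to rest. When a motionless state is available, a suitable thermal forcing can make it globally stable; see Ding *et al.* [3]. If the floor is unevenly heated, no such state exists. This is the setting of horizontal convection, where Paparella and Young [11] bound the dissipation of the uncontrolled flow from above.

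For a cylindrical cavity with such a floor, driven by buoyancy alone, we prove a lower bound valid for all controls of norm at most $R$ and all their states. Its exponent and its constant are both attained as $R\to\infty$. This marks two limits of the theory in [1]. The hypothesis of the existence theorem cannot be dropped, and we find the exact rate at which the optimal controls blow up as $N\to0$. Moreover, time-dependent controls obeying the same bound, feedback laws included, gain nothing at leading order.

The mechanism is a boundary layer of thickness $R^{-1/6}$ governed by an equation of order six. Such layers are classical in the linear theory of stratified fluids; see Stommel and Veronis [12] and Veronis [14]. Our upper bound uses a background field, in the manner of Doering and Constantin [4]. Testing an averaged heat equation against a stationary boundary layer function is also a known way to obtain bounds; see Tobasco [13]. For a limit on all controls of a channel flow, see Bewley [2]. The difficulty here is that an arbitrary large control need not produce a state near a linear stratification, or even a stably stratified one. The linear theory therefore cannot be assumed.

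Section 2 contains the asymptotic results. In Section 3 we show that fixing the temperature on a small part of the lid prevents the stationary vorticity from tending to zero at all. The boundary layer profile is computed in the Appendix.

We end with the notation. Let $\Omega=\omega\times(0,H)$, where $\omega\subset\mathbb R^2$ is a bounded connected Lipschitz domain, and let $\Gamma=\partial\Omega$. We write $x=(x',x_3)$ and $y=(y',y_3)$, and $\nabla'$, $\operatorname{div}'$, $\Delta'$ act on $x'$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$ on the set where the functions are defined. We put
$$Y_0=\{y\in H_0^1(\Omega)^3:\operatorname{div}y=0\},\qquad b(y,v,\varphi)=((y\cdot\nabla)v,\varphi).$$
On $Y_0$ one has $\|\nabla\times y\|=\|\nabla y\|$ and $|b(y,v,\varphi)|\le C\|\nabla y\|\|\nabla v\|\|\nabla\varphi\|$. We use three standard facts about Lipschitz domains.

- Hardy's inequality $\|y/\operatorname{dist}(\cdot,\Gamma)\|\le C\|\nabla y\|$ holds on $H^1_0(\Omega)$.
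- The operator $\operatorname{div}'$ has a bounded linear right inverse $\mathcal B$ from the functions of zero mean in $L^2(\omega)$ into $H_0^1(\omega)^2$ [5, Section III.3].
- The space $C_c^\infty(\omega)^2$ is dense in the fields of $H(\operatorname{div};\omega)$ with zero normal trace [7, Section I.2].

## 2. THE CAVITY WITH A CONTROLLED LID

Let $\Gamma_0=\omega\times\{0\}$ and $\Gamma_1=\Gamma\setminus\Gamma_0$. The state equations are
$$\begin{cases}-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=\beta\tau e_3,\quad \operatorname{div}y=0&\text{in }\Omega,\\ -\kappa\Delta\tau+y\cdot\nabla\tau=g&\text{in }\Omega,\\ y=0\text{ on }\Gamma,\quad\tau=h\text{ on }\Gamma_0,\quad\partial_n\tau=u\text{ on }\Gamma_1.\end{cases}\tag{2.1}$$
Here $\nu,\kappa,\beta$ are positive constants, $g\in L^{6/5}(\Omega)$, and $h\in H^{1/2}(\omega)$ **is not constant**. For $K\subset L^2(\Gamma_1)$ the control problem is
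$$\text{(P2)}\qquad\text{minimize }\ \tfrac12\|\nabla\times y\|^2+\tfrac N2\|u\|^2\ \text{ over }u\in K\text{ and the solutions of (2.1).}$$

Let $(w_j)_{j\ge0}$ be an orthonormal basis of Neumann eigenfunctions of $-\Delta'$ in $\omega$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$, and let $h_j=(h,w_j)$. Interpolation between $L^2(\omega)$ and $H^1(\omega)$ gives $\sum\lambda_j^{1/2}h_j^2<\infty$. Define
$$[h]^2=\sum_{j\ge1}\lambda_j^{1/6}h_j^2>0,\qquad C_*=\frac1{24}\Big(\frac\beta\nu\Big)^{7/6}\kappa^{5/6}\,|\omega|^{5/12}\,[h]^2 .$$
Let $\bar u_R$ be the control equal to $R|\omega|^{-1/2}$ on the lid $\omega\times\{H\}$ and to zero on the lateral wall. Its norm is $R$.

We treat (2.1) together with its evolutionary version. Put $T=\{\zeta\in H^1(\Omega):\zeta=0\text{ on }\Gamma_0\}$, and let $\hat h\in H^1(\Omega)$ be an extension of $h$. A *trajectory* for $u\in L^\infty(0,\infty;L^2(\Gamma_1))$ is a pair $(y,\tau)$ with the following properties. On bounded time intervals it belongs to $L^2(Y_0\times H^1)\cap L^\infty(L^2)$. It satisfies $\tau=h$ on $\Gamma_0$. For all $\varphi\in Y_0$ and $\zeta\in T$, in the sense of distributions on $(0,\infty)$,
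$$\tfrac d{dt}(y,\varphi)+\nu(\nabla y,\nabla\varphi)+b(y,y,\varphi)=\beta(\tau,\varphi_3),\tag{2.2}$$
$$\tfrac d{dt}(\tau,\zeta)+\kappa(\nabla\tau,\nabla\zeta)-(\tau y,\nabla\zeta)=(g,\zeta)+\kappa\int_{\Gamma_1}u\zeta.\tag{2.3}$$
Finally, with $\vartheta=\tau-\hat h$, it satisfies in the same sense the energy inequalities
$$\tfrac12\tfrac d{dt}\|y\|^2+\nu\|\nabla y\|^2\le\beta(\tau,y_3),\tag{2.4}$$
$$\tfrac12\tfrac d{dt}\|\vartheta\|^2+\kappa(\nabla\tau,\nabla\vartheta)-(\hat hy,\nabla\vartheta)\le(g,\vartheta)+\kappa\int_{\Gamma_1}u\vartheta.\tag{2.5}$$
Subtracting (2.3) shows that (2.5) does not depend on the choice of $\hat h$. Every weak solution of (2.1) is a constant trajectory. We denote by $\underline E$ and $\overline E$ the lower and upper limits of $\frac1{2t}\int_0^t\|\nabla\times y\|^2$ as $t\to\infty$.

**THEOREM 2.1 :** *For each $\varepsilon\in(0,1)$ there is $R_\varepsilon$, depending only on $\varepsilon$ and the data, such that the following statements hold for $R\ge R_\varepsilon$.*

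(i) *If $\|u(t)\|\le R$ for almost every $t$, every trajectory for $u$ satisfies $\underline E\ge(1-\varepsilon)C_*R^{-5/6}$.*

(ii) *Every trajectory for $\bar u_R$ satisfies $\overline E\le(1+\varepsilon)C_*R^{-5/6}$.*

(iii) *If a trajectory as in* (i) *satisfies $\overline E\le(1+\varepsilon)C_*R^{-5/6}$, then, with an absolute constant $C_0$,*
$$\limsup_{t\to\infty}\frac1t\int_0^t\|u-\bar u_R\|^2\le C_0\,\varepsilon R^2 .$$

We first draw the consequences for (P2). Let $E(R)$ be its value when $N=0$ and $K$ is the closed ball of radius $R$.

**COROLLARY 2.2 :** *One has $R^{5/6}E(R)\to C_*$ as $R\to\infty$. If $K=L^2(\Gamma_1)$ and $N=0$, the infimum of* (P2) *is zero and is not attained. If $K=L^2(\Gamma_1)$ and $N\to0^+$, then for any choice of optimal controls $u_N$,*
$$\inf\text{(P2)}\sim\frac{17}{10}\Big(\frac{5C_*}6\Big)^{12/17}N^{5/17},\qquad \|u_N-\bar u_{R_N}\|=o(R_N),\qquad R_N=\Big(\frac{5C_*}{6N}\Big)^{6/17}.$$

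*Proof :* States exist, and so do optimal controls when $N>0$ or $K$ is bounded [1, Theorems 3.1 and 3.2]. The first assertion follows from (i) and (ii). Since $E$ is nonincreasing, it is positive everywhere, which gives the second.

For $N>0$ the value of (P2) is the minimum of $E(R)+NR^2/2$. It is attained at $r_N=\|u_N\|$, and the optimal state has enstrophy $E(r_N)$. The value tends to zero, so $r_N\to\infty$. For $R=xR_N\to\infty$,
$$E(R)+\tfrac N2R^2=NR_N^2\Big[\big(\tfrac65+o(1)\big)x^{-5/6}+\tfrac12x^2\Big].$$
The function $\frac65x^{-5/6}+\frac12x^2$ tends to infinity at $0$ and at $\infty$, and takes its minimum $17/10$ only at $x=1$. This gives the value and shows that $r_N/R_N\to1$. Now apply (iii) with $R=r_N$. □

The remainder of the section proves Theorem 2.1. We set
$$\mu=R|\omega|^{-1/2},\qquad\delta=\Big(\frac{\nu\kappa}{\beta\mu}\Big)^{1/6},\qquad\text{so that}\qquad C_*R^{-5/6}=\frac{\beta^2[h]^2}{24\nu^2}\,\delta^5 .$$
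Thus $R$ and $\mu$ are constant multiples of $\delta^{-6}$, and $\delta$ is small. Constants never depend on $R$, the control or the trajectory.

### 2.1. Estimates of the temperature

**LEMMA 2.3 :** *Let $R\ge1$ and $\|u(t)\|\le R$. Then $\|y(t)\|+\|\tau(t)\|\le CR$ for almost all large $t$, and*
$$\limsup_{t\to\infty}\frac1t\int_0^t\big(\|\nabla y\|^2+\|\nabla\tau\|^2\big)\le CR^2.$$

*Proof :* As in [1], a cut-off makes $\|\hat h\|_{L^3}$ as small as we wish. By (2.4) and (2.5),
$$\tfrac d{dt}\|y\|^2+\nu\|\nabla y\|^2\le C_1\|\nabla\vartheta\|^2+C,\qquad \tfrac d{dt}\|\vartheta\|^2+\kappa\|\nabla\vartheta\|^2\le C_2\|\hat h\|_{L^3}^2\|\nabla y\|^2+CR^2,$$
where $C_1,C_2$ do not depend on $\hat h$. Multiply the first inequality by $\kappa/(2C_1)$ and add the second. Fix $\hat h$ so that the gradient terms on the right are absorbed. The inequalities of Poincaré and Gronwall finish the proof. □

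After moving the origin of time, we may suppose that the first bound holds for almost all $t>0$.

A *mean* is a functional $\langle F\rangle=\lim_n t_n^{-1}\int_0^{t_n}F$, where $t_n\to\infty$ and the limit is taken along a free ultrafilter. It is linear and positive on the functions for which the averages of $|F|$ stay bounded. The lower and upper limits of the averages of a given $F$ are values of suitable means. If $\Phi$ is bounded and $\Phi'\le F$, then $\langle F\rangle\ge0$. In particular, the time derivatives in (2.2)–(2.5) disappear under a mean. Our constants are also independent of the mean.

In this subsection and the next we fix a trajectory with $\|u(t)\|\le R$ and a mean, and we assume
$$\langle\|\nabla y\|^2\rangle\le(\beta/\nu)^2[h]^2\delta^5.\tag{2.6}$$
We also fix $m\in C_c^\infty(\omega)$ with $\int m=1$, on which constants may depend. Split the temperature as
$$S(x_3,t)=\int_\omega m\tau\,dx',\qquad\theta=\tau-S.$$

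Two operators will be needed. For $\psi\in C_c^\infty(\Omega)$ put $\psi^\circ=\psi-m\int_\omega\psi\,dx'$. Apply $\mathcal B$ on each horizontal slice and define
$$L\psi=(-\partial_3\mathcal B\psi^\circ,\ \psi^\circ)\in Y_0 .$$
Then
$$(\tau,(L\psi)_3)=(\theta,\psi),\qquad\|\nabla L\psi\|\le C\|\psi\|_{H^2},\qquad|(y,L\psi)|\le C\|\nabla y\|\|\psi\|.\tag{2.7}$$
The last bound follows from $(y,L\psi)=(\partial_3y'-\nabla'y_3,\mathcal B\psi^\circ)$.

Next let $\Omega_s=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>2s\}$, and let $j_s$ be a standard even mollifier of radius $s$. Define $Mv=j_s*(1_{\Omega_s}v)\in C_c^\infty(\Omega)$. Its adjoint in $L^2(\Omega)$ is $M^*v=1_{\Omega_s}(j_s*v)$. For small $s$,
$$\|v\|\le C\big(\|M^*v\|+s\|\nabla v\|\big)\qquad\forall v\in H^1(\Omega).\tag{2.8}$$
Indeed, in each Lipschitz chart a translation of length $Cs$ carries $\Omega\setminus\Omega_s$ into $\Omega_s$ along segments contained in $\Omega$. Hence $\|v\|\le C\|v\|_{L^2(\Omega_s)}+Cs\|\nabla v\|$. In addition, $\|v-j_s*v\|_{L^2(\Omega_s)}\le s\|\nabla v\|$.

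**LEMMA 2.4 :** *Under* (2.6), *$\langle\|\theta\|^2\rangle\le C\delta^{-13/2}$.*

*Proof :* Let $\xi=M^*\theta$. For $v\in L^2(\Omega)$ we have $(\xi,v)=(\tau,\zeta)$ with $\zeta=(Mv)^\circ\in C_c^\infty(\Omega)$. This function satisfies $\|\nabla\zeta\|\le Cs^{-1}\|v\|$ and $\|\nabla\zeta\|_{L^3}\le Cs^{-3/2}\|v\|$. So (2.3) and $\|\tau\|\le CR$ give
$$\|\partial_t\xi\|\le Cs^{-1}(1+\|\nabla\tau\|)+Cs^{-3/2}R\|\nabla y\|.$$
Consequently $\varphi=LM\xi$ is locally of class $H^1$ in time with values in $Y_0$, and it can be used as a test function in (2.2). By (2.7),
$$\beta\|\xi\|^2=\tfrac d{dt}(y,\varphi)-(y,LM\partial_t\xi)+\nu(\nabla y,\nabla\varphi)+b(y,y,\varphi).$$
Here $(y,\varphi)$ is bounded in time, $\|\nabla\varphi\|\le Cs^{-2}\|\xi\|$ and $\|\xi\|\le CR$. Taking the mean and using (2.6), (2.7) and Lemma 2.3, we obtain
$$\langle\|\xi\|^2\rangle\le C\Big(s^{-1}R\delta^{5/2}+s^{-3/2}R\delta^5+s^{-2}\delta^{5/2}\langle\|\xi\|^2\rangle^{1/2}+s^{-2}R\delta^5\Big).$$
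With $s=\delta^{11/4}$ this yields $\langle\|\xi\|^2\rangle\le C\delta^{-13/2}$. Also $s^2\langle\|\nabla\theta\|^2\rangle\le Cs^2R^2\le C\delta^{-13/2}$, and (2.8) concludes the proof. □

The next lemma limits the stratification that the control can create near the floor. Put $U(t)=\int_\omega m(x')u(x',H,t)\,dx'$.

**LEMMA 2.5 :** *Under* (2.6) *there is a function $q(t)$ with $|q|\le\|m\|R$ and $\langle q\rangle=\langle U\rangle$ such that, for each fixed $Z>0$ and small $\delta$,*
$$\big\langle\|\partial_3S-q\|_{L^2(0,Z\delta)}^2\big\rangle\le C_Z\,\delta^{-9}.$$

*Proof :* Take $\zeta=m(x')v(x_3)$ in (2.3), with $v\in H^1(0,H)$ and $v(0)=0$. Since $\int\Delta'm=0$, we get
$$\tfrac d{dt}(S,v)+\kappa(\partial_3S,\partial_3v)=\kappa Uv(H)+F(v),\tag{2.9}$$
$$F(v)=\kappa(\theta,v\Delta'm)+(\tau y,\nabla(mv))+(g,mv).$$
Because $\sup_{x_3}\|y(\cdot,x_3)\|_{L^2(\omega)}\le C\|\nabla y\|$,
$$|F(v)|\le C\big(\|\theta\|+\|\tau\|\|\nabla y\|+1\big)\|\partial_3v\|.\tag{2.10}$$
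Here the norms of $\theta$ and $\tau$ may be restricted to $\operatorname{supp}m\times(0,H)$. By (2.6) and Lemma 2.4, the square of the bracket has mean at most $C\delta^{-7}$.

Let $S_1$ solve (2.9) with $F=0$, zero initial value and $S_1(0,t)=0$. The function $S_2=S-S_1-\int mh$ vanishes at $x_3=0$ and solves (2.9) with $U=0$. Its energy identity gives $\langle\|\partial_3S_2\|^2\rangle\le C\delta^{-7}$.

Extend $p=\partial_3S_1$ evenly in $x_3$, and by zero for $t<0$. It solves the heat equation in $(-H,H)$ with boundary values $U$. The maximum principle and the interior gradient estimate give
$$|p|\le\|m\|R,\qquad|\partial_3p|\le CR\quad\text{for }|x_3|\le H/2.$$
For nonsmooth $U$ these bounds follow by approximating $U$ in $L^2_{\rm loc}$ with the same uniform bound.

Set $q(t)=p(0,t)$. Then $\|p-q\|^2_{L^2(0,Z\delta)}\le C_ZR^2\delta^3\le C_Z\delta^{-9}$, which proves the estimate. Finally, test the equation of $S_1$ with $v=\min(x_3/d,1)$. This gives $\langle d^{-1}\int_0^dp\,dx_3\rangle=\langle U\rangle$. Letting $d\to0$ and using the bound on $\partial_3p$, we get $\langle q\rangle=\langle U\rangle$. □

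### 2.2. The lower bound

Put $\sigma(t)=q(t)/\mu$. We call $(a,A,r)$ a *test triple* if

- $a\in C^\infty(\bar\omega)$ and $\int a=0$;
- $A\in H_0^1(\omega)^2$ and $\operatorname{div}'A=a$;
- $r\in C^\infty([0,\infty))$ has bounded support, and $c=r''$ satisfies $c(0)=c''(0)=c'''(0)=0$.

**LEMMA 2.6 :** *Under* (2.6), *each fixed test triple satisfies*
$$c'(0)\int_\omega ha=\frac{\nu}{\beta\delta^3}\Big\langle\int_\Omega\partial_3y'\cdot\Big[\sigma\,r\Big(\frac{x_3}\delta\Big)\nabla'a+r^{(6)}\Big(\frac{x_3}\delta\Big)A\Big]dx\Big\rangle+O(\delta^{1/4}).$$

*Proof :* We construct a test function $\zeta$ that vanishes near $\Gamma_1$ and whose Laplacian is the vertical component of an element of $Y_0$.

*The test functions.* Let $\ell=\delta^{3/2}$ and $\Sigma=\{x'\in\omega:\operatorname{dist}(x',\partial\omega)<\ell\}$, so that $|\Sigma|\le C\ell$. Choose $\eta\in C_c^\infty(\omega)$ with $\eta=1$ outside $\Sigma$ and $|\nabla'^k\eta|\le C_k\ell^{-k}$. Put
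$$a_\ell=\eta a-m\int_\omega\eta a,\qquad A_\ell=A+\mathcal B(a_\ell-a).$$
Then $\operatorname{div}'A_\ell=a_\ell$. Since $|\int\eta a|\le C\ell$, we have $|\nabla'^k(a_\ell-a)|\le C_k(\ell^{-k}1_\Sigma+\ell)$ for $k\ge0$. Therefore
$$\|a_\ell-a\|+\|A_\ell-A\|_{H^1}\le C\ell^{1/2},\qquad\|\nabla'^ka_\ell\|\le C_k\ell^{1/2-k}\quad(k\ge1).\tag{2.11}$$

Fix a smooth function $\gamma$ of bounded support with $\gamma(z)=c'(0)z^3/6$ near $0$. Let $[0,Z]$ contain the supports of $r$ and $\gamma$. Define
$$\zeta=\delta a_\ell\,c(x_3/\delta)-\ell^3\Delta'a_\ell\,\gamma(x_3/\ell).$$
This function vanishes near $\Gamma_1$ and for $x_3>Z\delta$. On $\Gamma_0$ we have $\zeta=0$ and $\partial_3\zeta=c'(0)a_\ell$. Moreover
$$|\zeta|\le C\delta,\qquad|\nabla\zeta|\le\frac{C\delta}{\operatorname{dist}(x,\Gamma)},\qquad|\zeta-\delta a\,c(x_3/\delta)|\le C\delta(1_\Sigma+\ell).\tag{2.12}$$

A direct computation gives $\Delta\zeta=\operatorname{div}'X$, where $X=X_1+X_2+X_3$ and
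$$X_1=\delta^{-1}A_\ell\,c''(x_3/\delta),\qquad X_2=\delta\nabla'a_\ell\,c(x_3/\delta),$$
$$X_3=-\ell\nabla'a_\ell\,\gamma''(x_3/\ell)-\ell^3\nabla'\Delta'a_\ell\,\gamma(x_3/\ell).$$
The conditions on $c$ and $\gamma$ give $X=\partial_3X=0$ on $\Gamma_0$. Hence $\varphi=(-\partial_3X,\Delta\zeta)$ belongs to $Y_0$.

By (2.11), the second derivatives of $X_2$ have norm at most $C\delta^{3/2}\ell^{-5/2}=C\delta^{-9/4}$, and those of $X_3$ have norm at most $C\ell^{-1}=C\delta^{-3/2}$. For $X_1$ we have
$$\|\nabla'\partial_3X_1\|\le C\delta^{-3/2},\qquad\|\nabla'\operatorname{div}'X_1\|\le C\delta^{-5/4},\qquad\|\partial_3^2X_1-\delta^{-3}r^{(6)}(x_3/\delta)A\|\le C\delta^{-7/4}.$$
So, up to an error of norm $O(\delta^{-9/4})$, the only nonzero entries of $\nabla\varphi$ are $\partial_3\varphi'=-\delta^{-3}r^{(6)}(x_3/\delta)A$. In particular $\|\nabla\varphi\|\le C\delta^{-5/2}$.

*The averaged equations.* Insert $\zeta$ in (2.3), integrate by parts and take the mean:
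$$\kappa c'(0)\int_\omega ha_\ell=-\kappa\langle(\tau,\Delta\zeta)\rangle+\langle(y_3\partial_3S,\zeta)\rangle-\langle(\theta y,\nabla\zeta)\rangle-(g,\zeta).\tag{2.13}$$
Replacing $a_\ell$ by $a$ on the left costs $O(\delta^{3/4})$, and $(g,\zeta)=O(\delta)$. By (2.12), Hardy's inequality and Lemma 2.4,
$$|\langle(\theta y,\nabla\zeta)\rangle|\le C\delta\langle\|\theta\|\|\nabla y\|\rangle\le C\delta^{1-13/4+5/2}=C\delta^{1/4}.$$
Next insert $\varphi$ in (2.2). Since $\langle b(y,y,\varphi)\rangle=O(\delta^{5/2})$, we find
$$-\kappa\langle(\tau,\Delta\zeta)\rangle=\frac{\kappa\nu}{\beta\delta^3}\big\langle(\partial_3y',r^{(6)}(x_3/\delta)A)\big\rangle+O(\delta^{1/4}).$$

*The stratification term.* Set
$$I=\int_\omega y_3\zeta\,dx',\qquad W=\int_\omega y_3a\,dx',\qquad I_0=\delta c(x_3/\delta)W.$$
Because $y\in Y_0$, we have $\partial_3W=\int_\omega y'\cdot\nabla'a\,dx'$. Thus $W\in H_0^2(0,H)$ and $\partial_3^2W=\int_\omega\partial_3y'\cdot\nabla'a\,dx'$. It follows that $\|I_0\|\le C\delta^3\|\nabla y\|$. By (2.12) and Hardy's inequality,
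$$\|I-I_0\|\le C\delta(\ell^{3/2}+\ell\delta)\|\nabla y\|\le C\delta^{13/4}\|\nabla y\|.$$
Now write
$$(y_3\partial_3S,\zeta)=q\int_0^{Z\delta}I_0+q\int_0^{Z\delta}(I-I_0)+\int_0^{Z\delta}(\partial_3S-q)I .$$
By Lemma 2.5 and (2.6), the mean of the second term is $O(\delta^{-6+1/2+13/4+5/2})=O(\delta^{1/4})$. The mean of the third is $O(\delta^{-9/2+3+5/2})=O(\delta)$. Two integrations by parts turn the first into
$$q\delta^3\int_0^Hr(x_3/\delta)\,\partial_3^2W\,dx_3=\frac{\kappa\nu}{\beta\delta^3}\,\sigma\,(\partial_3y',r(x_3/\delta)\nabla'a).$$
Substituting in (2.13) and dividing by $\kappa$ proves the lemma. □

We now choose the triples, using the functions $\rho$, $\chi$ and the polynomial $P$ of Lemma A.1. Let $c_0=\|\chi'\|^2/3>0$.

**PROPOSITION 2.7 :** *Let $\varepsilon\in(0,1)$. For all sufficiently large $R$, condition* (2.6) *implies*
$$(1-c_0D)\,\tfrac12\langle\|\nabla y\|^2\rangle\ge(1-\varepsilon)C_*R^{-5/6},\qquad\text{where }D=R^{-2}\langle\|u-\bar u_R\|^2\rangle.$$

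*Proof :* Let $0<\alpha<\min(1,[h]^2/8)$ and $k_j=\lambda_j^{1/6}$. Choose $n$ such that $[h]_n^2:=\sum_{j=1}^nk_jh_j^2\ge[h]^2-\alpha$. For $1\le j\le n$ consider first
$$a_j=w_j,\qquad A_j=-\lambda_j^{-1}\nabla'w_j,\qquad r_j(z)=h_jk_j^{-2}\rho(k_jz).$$
Then $c_j=r_j''=h_j\chi(k_j\,\cdot)$ satisfies the required conditions at $0$. On $\omega\times(0,\infty)$ put
$$\Xi_\sigma=\sum_{j=1}^n\big(\sigma r_j\nabla'a_j+r_j^{(6)}A_j\big).$$
For the present choice, $\Xi_\sigma=\sum h_jk_j^{-2}(\sigma\rho-\rho^{(6)})(k_jz)\nabla'w_j$. By orthogonality,
$$\sum_jc_j'(0)\int_\omega ha_j=\tfrac12[h]_n^2,\qquad\|\Xi_\sigma\|^2=[h]_n^2P(\sigma).\tag{2.14}$$

These triples are limits of test triples in $H^1\times L^2\times H^6$. To see this, cut off $r_j$ at large $z$, and approximate $w_j$ in $H^1$ by a smooth $a$ of zero mean. The field $A_j$ has divergence $w_j$ and zero normal trace, so it can be approximated in $H(\operatorname{div})$ by some $\tilde A\in C_c^\infty(\omega)^2$. Then take $A=\tilde A+\mathcal B(a-\operatorname{div}'\tilde A)$. We may therefore fix test triples for which both equalities in (2.14) hold within $\alpha$, uniformly for $|\sigma|\le2$.

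Choose $m$ with $|\omega|^{1/2}\|m-|\omega|^{-1}\|\le\alpha$. Lemma 2.5 gives $\sigma^2\le|\omega|\|m\|^2\le1+\alpha^2$. We also have $|R^{-2}(u,\bar u_R)-U/\mu|\le\alpha$. Since $\langle U\rangle=\mu\langle\sigma\rangle$,
$$D\le2-2R^{-2}\langle(u,\bar u_R)\rangle\le2(1-\langle\sigma\rangle)+2\alpha .$$
By Lemma A.1, $P(\sigma)=3+\|\rho\|^2(\sigma^2-1)-6c_0(1-\sigma)$. Hence, whatever the sign of $\sigma(t)$,
$$\langle P(\sigma)\rangle\le3(1-c_0D)+(6c_0+\|\rho\|^2)\alpha .$$

Let $\mathcal Y^2=(\nu/\beta)^2\delta^{-5}\langle\|\nabla y\|^2\rangle$, which is at most $[h]^2$ by (2.6). Sum Lemma 2.6 over the triples and apply the Cauchy–Schwarz inequality:
$$\tfrac12[h]^2-2\alpha-O(\delta^{1/4})\le\mathcal Y\,\big([h]^2\langle P(\sigma)\rangle+\alpha\big)^{1/2}.$$
Squaring gives
$$(1-c_0D)\,\mathcal Y^2\ge\tfrac1{12}[h]^2-C'\alpha-O(\delta^{1/4}),$$
where $C'$ depends only on $[h]$. Choose first $\alpha$ and then $\delta$ small. □

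### 2.3. The uniformly heated lid

Put $\Lambda=\delta^{-6}$ and $|\Theta|_*=\sup\{(\Theta,\varphi_3):\varphi\in Y_0,\ \|\nabla\varphi\|\le1\}$. Consider
$$Q(\Lambda)=\min\big\{\|\nabla\Theta\|^2+\Lambda|\Theta|_*^2:\ \Theta\in\hat h+T\big\}.$$
Let $\Theta=\Theta_\Lambda$ be the unique minimizer. Define $V\in Y_0$ by the first of the equations
$$\nu(\nabla V,\nabla\varphi)=\beta(\Theta,\varphi_3)\quad\forall\varphi\in Y_0,\qquad\kappa(\nabla\Theta,\nabla\zeta)+\mu(V_3,\zeta)=0\quad\forall\zeta\in T.\tag{2.15}$$
The second is then the Euler equation of the minimum, and $\|\nabla V\|=(\beta/\nu)|\Theta|_*$.

**LEMMA 2.8 :** *One has $Q(\Lambda)\le\frac12[h]^2\Lambda^{1/6}+C$. In particular, $\|\Theta\|_{H^1}\le C\delta^{-1/2}$ and $\|\nabla V\|\le C\delta^{5/2}$.*

*Proof :* Let $G$ be the profile of the Appendix and $n_j=\max(k_j/\delta,\lambda_j^{1/2})$. Take
$$\tilde\Theta=h_0w_0+\sum_{j\ge1}h_jw_j(x')\,G(n_jx_3).$$
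By orthogonality and Lemma A.1,
$$\|\nabla\tilde\Theta\|^2\le\sum_{j\ge1}h_j^2\Big(\frac5{12}n_j+\|G\|^2\frac{\lambda_j}{n_j}\Big)\le\frac{5[h]^2}{12\,\delta}+C\sum_j\lambda_j^{1/2}h_j^2 .$$
The series thus converges in $H^1(\Omega)$, and its trace on $\Gamma_0$ is $h$.

For $\varphi\in Y_0$ put $W_j=\int_\omega\varphi_3w_j\,dx'$. As before, $W_j\in H_0^2(0,H)$ and $W_j''=\int_\omega\partial_3\varphi'\cdot\nabla'w_j\,dx'$. So $W_0=0$, and Bessel's inequality gives $\sum_{j\ge1}\lambda_j^{-1}\|W_j''\|^2\le\|\nabla\varphi\|^2$. Since $G=G^{(6)}$,
$$(\tilde\Theta,\varphi_3)=\sum_{j\ge1}h_jn_j^{-2}\int_0^HG^{(4)}(n_jx_3)\,W_j''\,dx_3 .$$
Therefore $|\tilde\Theta|_*^2\le\frac1{12}\sum h_j^2\lambda_jn_j^{-5}\le\frac1{12}[h]^2\delta^5$. Together with the bound on $\|\nabla\tilde\Theta\|^2$, this proves the lemma. □

**LEMMA 2.9 :** *For large $R$, every trajectory for $\bar u_R$ and every mean satisfy $\langle\|\nabla(y-V)\|^2\rangle\le C\delta^6$.*

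*Proof :* Put $v=y-V$. Subtract (2.2) with $\varphi=V$ from (2.4), and take $\hat h=\mu x_3+\Theta$ in (2.5). We have $(x_3,v_3)=0$ and $\mu\int_\Omega\partial_3\vartheta=\int_{\Gamma_1}\bar u_R\vartheta$. With (2.15) we obtain
$$\tfrac12\tfrac d{dt}\|v\|^2+\nu\|\nabla v\|^2\le\beta(\vartheta,v_3)-b(y,V,v),$$
$$\tfrac12\tfrac d{dt}\|\vartheta\|^2+\kappa\|\nabla\vartheta\|^2\le-\mu(\vartheta,v_3)+(\Theta y,\nabla\vartheta)+(g,\vartheta).$$
Multiply the first inequality by $\mu/\beta$ and add the second. The terms in $(\vartheta,v_3)$ cancel. Young's inequality and Lemma 2.8 give
$$\mu\langle\|\nabla v\|^2\rangle\le C(\mu\delta^5+\delta^{-1})\langle\|\nabla y\|^2\rangle+C\le C\delta^{-1}\langle\|\nabla v\|^2\rangle+C.$$
Since $\mu$ is a multiple of $\delta^{-6}$, the first term on the right can be absorbed. □

### 2.4. Proof of Theorem 2.1

For (i), choose a mean that realizes $\underline E$. If (2.6) fails, then $\underline E>12C_*R^{-5/6}$. If it holds, Proposition 2.7 applies.

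For (iii), choose a mean that realizes the upper limit in the statement. Then (2.6) holds, and Proposition 2.7 gives $(1-c_0D)(1+\varepsilon)\ge1-\varepsilon$. Hence $D\le2\varepsilon/c_0$.

For (ii), first apply (i) and Lemma 2.9 to a stationary state for $\bar u_R$, which exists by [1, Theorem 3.1]. As $\Lambda\to\infty$, this gives
$$|\Theta_\Lambda|_*^2\ge\big(\tfrac1{12}-o(1)\big)[h]^2\Lambda^{-5/6}.$$
The function $Q$ is a minimum of affine functions, so it is concave, and
$$Q(\Lambda')\le Q(\Lambda)+(\Lambda'-\Lambda)|\Theta_\Lambda|_*^2.\tag{2.16}$$
Thus $Q'(\Lambda)=|\Theta_\Lambda|_*^2$ almost everywhere. Integrating the lower bound and comparing with Lemma 2.8, we get $Q(\Lambda)\sim\frac12[h]^2\Lambda^{1/6}$. Now (2.16) with $\Lambda'=\alpha\Lambda$, $0<\alpha<1$, yields
$$\limsup_{\Lambda\to\infty}\Lambda^{5/6}|\Theta_\Lambda|_*^2\le\frac{[h]^2}2\cdot\frac{1-\alpha^{1/6}}{1-\alpha}.$$
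The right side tends to $[h]^2/12$ as $\alpha\to1$. Therefore $\frac12\|\nabla V\|^2\sim C_*R^{-5/6}$. Since $\delta^6=o(\delta^5)$, Lemma 2.9 transfers this to all trajectories for $\bar u_R$, uniformly. □

*Remark 1 :* In (i), the exact bound on the control is needed only on the lid, where it gives $|U|\le\|m\|R$ and hence $P(\sigma)\le3+C\alpha$. On the lateral wall a bound $CR$ suffices. So (i) and (ii) also hold for the pointwise constraint $|u|\le\mu$ on $\Gamma_1$, with $R=\mu|\omega|^{1/2}$.

## 3. THE CAVITY WITH A PRESCRIBED TEMPERATURE ON PART OF THE LID

The decay found above requires the lid to become much hotter than the floor. We now show that a small obstruction to this cannot be overcome by any stationary control. Let $D_0$ be an open disc with $\bar D_0\subset\omega$, and take
$$\Gamma_0=(\omega\times\{0\})\cup(D_0\times\{H\}),\qquad\Gamma_1=\Gamma\setminus\Gamma_0 .$$

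**THEOREM 3.1 :** *Let $g\in L^{6/5}(\Omega)$, and let $h\in H^{1/2}(\Gamma_0)$ be nonconstant on the floor. There is $c>0$ such that every weak solution of* (2.1), *for every $u\in L^2(\Gamma_1)$, satisfies $\|\nabla\times y\|\ge c$.*

*Proof :* Suppose that $\|\nabla y\|\to0$ along a sequence of solutions. We omit the index, on which no constant will depend. For $\varrho_0\le\varrho\le2\varrho_0$ consider cylinders $\mathcal O_\varrho=B_\varrho\times(0,H_\varrho)$ over concentric discs, of one of two kinds:

(a) $\bar B_{2\varrho_0}\subset D_0$ and $H_\varrho=H$;

(b) $\bar B_{2\varrho_0}\subset\omega$ and $H_\varrho=H(\varrho+\varrho_0)/(4\varrho_0)$.

Write $\|\cdot\|_\varrho$ for the norm of $L^2(\mathcal O_\varrho)$. Fix one family of kind (a), choose $m$ supported in its smallest disc, and define $S$ and $\theta$ as in Section 2.1.

The momentum equation and (2.7) give
$$|(\theta,\psi)|\le C\|\nabla y\|\|\psi\|_{H^2}\qquad\forall\psi\in C_c^\infty(\Omega).\tag{3.1}$$
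Inequality (2.8) holds uniformly on the cylinders of a family. Hence, for small $s$,
$$\|\theta\|_\varrho\le C\big(s\|\nabla\theta\|_\varrho+s^{-2}\big).\tag{3.2}$$

Let $\varrho<\varrho'$. Take a cut-off $\eta$ equal to $1$ on $\mathcal O_\varrho$ and to $0$ on $\Omega\setminus\mathcal O_{\varrho'}$, with $0\le\eta\le1$ and $|\nabla\eta|\le C/(\varrho'-\varrho)$. Let $\vartheta=\tau-\hat h$, where $\hat h$ is a fixed extension of $h$. The function $\eta^2\vartheta$ vanishes on all of $\Gamma$, so the control does not appear when we test the heat equation with it. We have
$$|(y\cdot\nabla\vartheta,\eta^2\vartheta)|\le\|y\|_{L^3}\|\eta\vartheta\|_{L^6}\|\vartheta\nabla\eta\|,$$
and the test gives $\|\nabla(\eta\vartheta)\|\le C(1+\|\vartheta\nabla\eta\|)$. Thus
$$\|\nabla\tau\|_\varrho\le C(\varrho'-\varrho)^{-1}(1+\|\tau\|_{\varrho'}).\tag{3.3}$$

Consider first the fixed family of kind (a). Both $S(0)$ and $S(H)$ are now determined by $h$. Formulas (2.9) and (2.10) hold for $v\in H_0^1(0,H)$, and they give
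$$\|S\|_{H^1(0,H)}\le C\big(1+\|\theta\|_{\varrho_0}+\|\nabla y\|\|\tau\|_{\varrho_0}\big).$$
As $\|\nabla y\|$ is small and $\tau=S+\theta$, we deduce $\|\tau\|_\varrho\le C(1+\|\theta\|_\varrho)$. Also $\|\nabla\theta\|_\varrho\le C\|\nabla\tau\|_\varrho$. By (3.2),
$$\|\tau\|_\varrho\le C\big(s\|\nabla\tau\|_\varrho+s^{-2}\big).\tag{3.4}$$
Insert this in (3.3), with $s$ a small multiple of $\varrho'-\varrho$:
$$\|\nabla\tau\|_\varrho\le\tfrac12\|\nabla\tau\|_{\varrho'}+C(\varrho'-\varrho)^{-3}.$$
Iterating along the radii $2\varrho_0-(9/10)^k\varrho_0$, as in [6, Chapter V, Lemma 3.1], gives $\|\nabla\tau\|_{\varrho_0}\le C$. In particular $S$ is bounded in $H^1(0,H)$.

With this bound on $S$, inequality (3.2) implies (3.4) for every family of kind (b) too. The same iteration shows that $\tau$ and $\theta$ are bounded in $H^1(\mathcal O_{\varrho_0})$ for such a family. By (3.1), $\theta$ tends weakly to zero in that space. But its trace on the floor is the fixed function $h-\int_\omega mh(\cdot,0)$, which must therefore vanish on $B_{\varrho_0}$. The centre of this disc is an arbitrary point of $\omega$. So $h$ is constant on the floor, a contradiction. □

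## APPENDIX

We collect the properties of the boundary layer profile. Norms are taken in $L^2(0,\infty)$. Define
$$G(z)=\frac12e^{-z}+\frac12e^{-z/2}\Big(\cos\frac{\sqrt3z}2+\frac1{\sqrt3}\sin\frac{\sqrt3z}2\Big),\qquad\chi=-zG',\qquad\rho=2G^{(4)}-zG^{(5)}.$$

**LEMMA A.1 :** *The following statements hold.*

(i) *$G^{(6)}=G$, $G(0)=1$, $G'(0)=-\frac12$ and $G''(0)=G'''(0)=0$.*

(ii) *$\|G'\|^2=\frac5{12}$ and $\|G^{(4)}\|^2=\frac1{12}$.*

(iii) *$\rho''=\chi$, $\chi'(0)=\frac12$ and $\chi(0)=\chi''(0)=\chi'''(0)=0$.*

(iv) *$P(\sigma):=\|\sigma\rho-\rho^{(6)}\|^2=\|\rho\|^2\sigma^2+2\|\chi'\|^2\sigma+\|\rho^{(6)}\|^2$, and $P(1)=3$.*

*Proof :* The function $G$ solves $G'''+2G''+2G'+G=0$, whose characteristic polynomial divides $X^6-1$. Its derivative is
$$G'=-\tfrac12e^{-z}-\tfrac1{\sqrt3}e^{-z/2}\sin\tfrac{\sqrt3z}2 .$$
This gives (i), and also $\|G'\|^2=\frac18+\frac16+\frac18=\frac5{12}$. Integration by parts and (i) yield
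$$\|G^{(4)}\|^2=\int_0^\infty G''G^{(6)}=\int_0^\infty G''G=\tfrac12-\|G'\|^2=\tfrac1{12}.$$
Statement (iii) follows from (i) by differentiation. By (iii),
$$\int_0^\infty\rho\,\rho^{(6)}=\int_0^\infty\rho\,\chi^{(4)}=\int_0^\infty\chi\chi''=-\|\chi'\|^2,$$
which gives the expansion of $P$. Finally $\rho^{(6)}=-4G^{(4)}-zG^{(5)}$. Hence $\rho-\rho^{(6)}=6G^{(4)}$ and $P(1)=36/12=3$. □

## REFERENCES

[1] F. ABERGEL and E. CASAS, 1993, Some optimal control problems of multistate equations appearing in fluid mechanics, *M²AN*, **27**, 223-247.

[2] T. R. BEWLEY, 2009, A fundamental limit on the balance of power in a transpiration-controlled channel flow, *J. Fluid Mech.*, **632**, 443-446.

[3] Z. DING, B. WEN and H. LI, 2026, Optimal heat transport at the edge of energy stability, arXiv:2606.14138.

[4] C. R. DOERING and P. CONSTANTIN, 1996, Variational bounds on energy dissipation in incompressible flows. III. Convection, *Phys. Rev. E*, **53**, 5957-5981.

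[5] G. P. GALDI, 2011, *An Introduction to the Mathematical Theory of the Navier-Stokes Equations. Steady-State Problems*, 2nd ed., Springer, New York.

[6] M. GIAQUINTA, 1983, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press.

[7] V. GIRAULT and P.-A. RAVIART, 1986, *Finite Element Methods for Navier-Stokes Equations*, Springer, Berlin.

[8] W. GONG, D. LIANG, X. LUO and C. YE, 2026, Analysis of Robin-boundary control for the Boussinesq equations, arXiv:2603.01600.

[9] K. ITO and S. S. RAVINDRAN, 1998, Optimal control of thermally convected fluid flows, *SIAM J. Sci. Comput.*, **19**, 1847-1869.

[10] H.-C. LEE and O. Yu. IMANUVILOV, 2000, Analysis of Neumann boundary optimal control problems for the stationary Boussinesq equations including solid media, *SIAM J. Control Optim.*, **39**, 457-477.

[11] F. PAPARELLA and W. R. YOUNG, 2002, Horizontal convection is non-turbulent, *J. Fluid Mech.*, **466**, 205-214.

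[12] H. STOMMEL and G. VERONIS, 1957, Steady convective motion in a horizontal layer of fluid heated uniformly from above and cooled non-uniformly from below, *Tellus*, **9**, 401-407.

[13] I. TOBASCO, 2021, Optimal cooling of an internally heated disc, arXiv:2110.13291.

[14] G. VERONIS, 1970, The analogy between rotating and stratified fluids, *Annu. Rev. Fluid Mech.*, **2**, 37-66.
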